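\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\rr}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\e}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Xk}{\tilde X}
\newcommand{\hist}{\mathcal H}

\title{Knockoff Sampling Without Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolized sampler of Bates, Cand\`es, Janson and Wang draws exact model-X knockoffs for a graphical model on $p$ variables with $O(p2^w)$ queries of the unnormalized density, where $w$ is the treewidth. We show that treewidth is not the barrier. On every graph, the same output can be produced with one query per clique, and every generally valid sampler needs that many queries to change all coordinates. Reproducing this output remains NP-hard, so we also introduce a new exact sampler, whose running time is linear in the size of the list of cliques. It allows arbitrary potentials, hard constraints, continuous variables and unbounded degrees. On graphs of bounded degeneracy, such as planar graphs, it runs in time $O(p)$, and its expected number of rejected proposals is within a constant factor of the minimum over all valid knockoff constructions. On the square grid the factor is below $13$, whereas for the Metropolized sampler it is unbounded.
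\end{abstract}

\section{Introduction}

A statistician who screens thousands of covariates for association with a response needs some protection against false findings. The knockoff filter \citep{BC,CFJL} supplies it by making each covariate compete against a synthetic control. The false discovery rate is then bounded in finite samples, whatever the relationship between response and covariates. The price is that the controls must satisfy an exact symmetry with the data, and drawing them is a difficult computational problem.

\citet{BCJW} gave a general solution, the Metropolized knockoff sampler (Metro). Their main efficiency theorem says that if the density factors over a graph with a junction tree of width $w$, then Metro needs $O(p2^w)$ evaluations of the unnormalized density. They also proved a lower bound that is exponential in the size of the largest clique. The two bounds are close on chordal graphs, but they can be very far apart elsewhere. On the square grid, the upper bound is $O(p2^{\sqrt p})$ and the lower bound is $3$.

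\subsection{Our contribution}

We remove the dependence on treewidth, first from the number of queries and then from the running time. Write $\kappa(G)$ for the number of cliques of the graph $G$, including the empty set and the single vertices. It is never larger than $1+p2^w$, and it is below $3p$ on the grid.

\begin{enumerate}
\item \textbf{Exact query complexity for every graph.} Metro can be run, with unchanged output, using at most $\kappa(G)$ queries (Theorem~\ref{thm:upper}). Any sampler that is valid for all densities on $G$ must make at least $\kappa(G)$ queries whenever it changes all coordinates (Theorem~\ref{thm:lower}).

\item \textbf{A linear-time sampler with a quality guarantee.} Our main result, Theorem~\ref{thm:main}, gives an exact sampler that uses at most $\kappa(G)$ queries and $O(k\,\kappa(G))$ operations, where $k$ is the size of the largest clique. Its expected number of rejections is at most $C$ times that of $p$ separate single-site Metropolis--Hastings tests, and hence at most $C$ times that of Metro with the same proposals. The factor $C$ is bounded in terms of the degeneracy of $G$ alone. It does not depend on the dimension, the treewidth, the maximum degree or the strength of the interactions.

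\item \textbf{Sharpness.} For each fixed $k$, the growth of $C$ with the degeneracy is optimal relative to the single-site benchmark. Some loss relative to Metro is also unavoidable, because matching its probability of making no rejection is NP-hard. In the other direction, Metro can reject more often than our sampler by a factor of order $p^{1/4}$.
\end{enumerate}

\subsection{Related literature}

The closest work is \citet{BCJW}, whose oracle model and proposals we use. Our results strengthen their Theorems 2 and 3, their Corollary 2 and their Proposition 2, in the numbering of the arXiv version. Efficient exact samplers are also known for special families, including Gaussian models \citep{CFJL,Askari}, hidden Markov models \citep{Sesia} and certain latent-variable models \citep{Gimenez}. \citet{SJ} study which knockoff distributions yield high power. For general graphs of large treewidth, the divide-and-conquer method of \citet{BCJW} and the blocking method of \citet{HJ} set the knockoff equal to the original on a separating set of coordinates. Those coordinates are lost even when the proposals are perfect.

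Several of our tools come from other areas. The clique expansion of a log-density is classical \citep{Besag}. Cancelling an interaction by a random bond is the idea of \citet{SW} and \citet{ES}, and letting each factor veto a move also underlies the filters of \citet{MKK} and \citet{FSY}. \citet{BLMT} use the total influence of a probability mass function to decompose a distribution approximately into uniform subcubes. We borrow this potential, together with their observation that revealing a coordinate lowers it by that coordinate's influence. Our main new step is to control the potential when interactions are cancelled. This leads to an exact decomposition that is computed without estimating any influence.

\section{Knockoffs and graphical models}

\subsection{Knockoff variables and the oracle model}

A random vector $\Xk\in\rr^p$ is a \emph{valid knockoff} for $X\in\rr^p$ if
\begin{equation}\label{eq:swap}
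(X,\Xk)_{\mathrm{swap}(j)}\stackrel{d}{=}(X,\Xk),\qquad j=1,\dots,p,
\end{equation}
where $\mathrm{swap}(j)$ exchanges $X_j$ and $\Xk_j$. None of the samplers below looks at a response.

Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge, and let $\nu$ be a fixed product of $\sigma$-finite measures on $\rr$. We assume that the density of $X$ with respect to $\nu$ is proportional to
\begin{equation}\label{eq:factor}
\Phi(x)=\prod_{c}\phi_c(x_c),
\end{equation}
where $c$ ranges over the maximal cliques of $G$ and each $\phi_c$ is a Borel function with values in $[0,\infty)$. We then say that $\Phi$ \emph{factors over} $G$.

\paragraph{Oracle model.} A sampler receives $X$, $G$, the support of $\Phi$ and an independent random seed. It may query $\Phi$ at adaptively chosen points, and it must halt almost surely. We take the support to be described by the sets $\Omega_c=\{\phi_c>0\}$. The results of Section~\ref{sec:query} hold equally if only the set $\{\Phi>0\}$ is given.

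\subsection{Metro and its limitations}

At step $j$, Metro draws a proposal $X_j^*$ and applies the Metropolis--Hastings test whose target is the law of $X_j$ given $(X_{-j},\Xk_{1:j-1},X^*_{1:j-1})$. It sets $\Xk_j=X_j^*$ on acceptance and $\Xk_j=X_j$ on rejection. The proposals must be \emph{faithful}, that is, symmetric in the earlier pairs $(X_i,\Xk_i)$. The output then satisfies \eqref{eq:swap}, and it does so jointly with the acceptance indicators \citep[proof of Corollary 1]{BCJW}.

Each test couples the remaining neighbors of $j$, just as in variable elimination, and this is how treewidth enters the cost. A second limitation concerns quality. A rejection leaves no contrast between $X_j$ and its control, and the efficiency theorem for Metro does not bound the number of rejections.

\subsection{Cliques and degeneracy}

The \emph{degeneracy} $d$ of $G$ is the smallest integer for which the vertices can be numbered so that each has at most $d$ higher-numbered neighbors. Fix such a numbering. The degeneracy is at most the treewidth and at most the maximum degree. It equals $2$ for the grid and is at most $5$ for planar graphs.

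Let $k\ge2$ be the size of the largest clique, so that $k\le d+1$. Put
\[
\mathcal T_v=\{T\subseteq\{v+1,\dots,p\}:T\cup\{v\}\text{ is a clique}\}.
\]
Then $|\mathcal T_v|\le\min\{2^d,(d+1)^{k-1}\}$, and
\[
\kappa(G)=1+\sum_v|\mathcal T_v|\le1+p2^d\le1+p2^w .
\]

\section{Query complexity of knockoff sampling}\label{sec:query}

Most of the queries that Metro makes can be answered from earlier ones. This remains true when the proposals are adaptive and when $\Phi$ has zeros. Proofs not given in the main text are in the appendix.

\begin{thm}[One query per clique]\label{thm:upper}
Suppose that a procedure evaluates $\Phi$ only on a product set $L_1\times\dots\times L_p$ with $|L_j|\le K$, where the sets $L_j$ may be generated during the run. Then it can be implemented, with identical output, using at most
\[
\sum_{S\text{ a clique of }G}(K-1)^{|S|}
\]
queries. In particular, Metro can be run with at most $\kappa(G)$ queries, for any order of the variables and any faithful proposals that do not themselves evaluate $\Phi$.
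\end{thm}

Not one of these $\kappa(G)$ queries can be saved on a run that changes every coordinate. Write $G[D]$ for the subgraph induced by $D$.

\begin{thm}[Matching lower bound]\label{thm:lower}
Suppose that a sampler in the oracle model satisfies \eqref{eq:swap} for every $\Phi$ that factors over $G$. Let $N$ be its number of queries, and let $D=\{j:\Xk_j\ne X_j\}$. Then, for every such $\Phi$,
\[
N\ge\kappa(G[D])\quad\text{almost surely on the event }D\ne\emptyset .
\]
\end{thm}

The bound of \citet{BCJW} is $N\ge\max_c2^{|c\cap D|}-1$. As in their proof, we perturb $\Phi$ in a way that the sampler cannot detect. Our perturbation involves all cliques at once.

On the $n\times n$ grid, the two theorems give exactly $3n^2-2n+1$ queries. They also extend the optimality result of \citet{BCJW} from chordal graphs to all graphs.

\begin{coro}[Optimality for Gaussian graphical models]\label{cor:gauss}
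Let $\nu$ be Lebesgue measure. For every $G$, there is a sampler that is valid for all $\Phi$ factoring over $G$, makes at most $2\kappa(G)$ queries, and almost surely changes every coordinate when $\Phi$ is a centered nondegenerate Gaussian. Any sampler with the first and last of these properties makes at least $\kappa(G)$ queries on such Gaussians.
\end{coro}

\section{The peeling knockoff sampler}

Theorem~\ref{thm:upper} saves queries but not arithmetic. We will see in Proposition~\ref{prop:hard} that the arithmetic of Metro cannot be avoided. To save time we therefore need a different sampler, and a guarantee that its output is not much worse.

\subsection{Balanced proposals}

We draw the whole proposal vector $X^*\sim Q(X,\cdot)$ first, and then decide which coordinates to keep.

\begin{defi}[Balanced proposals]
A Markov kernel $Q$ is \emph{balanced} if there is a known positive function $\Psi$, factoring over $G$, such that the measure
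\[
M(dx,dx^*)=\Psi(x)\,\nu(dx)\,Q(x,dx^*)
\]
is invariant under every $\mathrm{swap}(j)$. The measure $M$ need not be finite.
\end{defi}

Independent symmetric random-walk proposals are balanced with $\Psi=1$, and so are the \emph{flip proposals} $X^*=-X$ on $\{\pm1\}^p$. More generally, each coordinate can use its own kernel, reversible for a positive density. The covariance-guided proposals of \citet{BCJW} apply a Gaussian knockoff sampler to $X$. They are balanced, with $\Psi$ the Gaussian density, whenever its precision matrix is supported on $G$. In all these examples Metro can be run with the same proposal vector.

Put $W=\Phi/\Psi$. Let $X^{(j)}$ be $X$ with its $j$th entry replaced by $X_j^*$, and define
\begin{equation}\label{eq:r}
r_j=\e\left(1-\frac{W(X^{(j)})}{W(X)}\right)_+ .
\end{equation}
This is the rejection probability of one Metropolis--Hastings test at coordinate $j$, carried out as if no other knockoff were needed. No valid construction can do substantially better, whatever its cost.

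\begin{prop}[Single-site benchmark]\label{prop:bench}
Let $\hat X$ be any valid knockoff for $X$, coupled to a balanced proposal $X^*$ in any way. Then $\p(\hat X_j\ne X_j^*)\ge r_j/2$. If $\hat X_j\in\{X_j,X_j^*\}$ almost surely, then $\p(\hat X_j\ne X_j^*)\ge r_j$.
\end{prop}

\subsection{Algorithm description}

Let $Y$ be the list of unordered pairs $\{X_j,X_j^*\}$. For $s\in\{\pm1\}^p$, let $Y(s)\in\rr^p$ take the larger member of the $j$th pair if $s_j=1$, and the smaller member otherwise. Define $\sigma\in\{\pm1\}^p$ by $X=Y(\sigma)$, using independent fair coins at the coordinates where $X_j=X_j^*$. Lemma~\ref{lem:cube} shows that
\begin{equation}\label{eq:posterior}
\p(\sigma=s\mid Y)\propto W(Y(s)).
\end{equation}

Imagine an observer who knows $Y$ but not $\sigma$. We reveal some signs and some auxiliary coin flips, until the hidden signs look uniform to the observer. The proposals at the hidden coordinates can then be accepted. Strong interactions are removed by revealing signs outright. Weak interactions are cancelled by coin flips, which force a sign to be revealed only occasionally. Neither operation creates a new edge.

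The algorithm maintains a set $U$ of undecided coordinates and a set $R$ of rejected ones. To \emph{reject} $B\subseteq U$ is to move $B$ from $U$ to $R$ and, once the polynomial $f$ below is defined, to substitute $s_B=\sigma_B$ in it. To \emph{accept} $v$ is to remove it from $U$. We write $\chi_T(s)=\prod_{u\in T}s_u$.

\begin{algo}[Peeling knockoff sampler, Peel]
Fix a parameter $\lambda\ge1$, by default $\lambda=1$, and put $\tau=1/(\lambda(k+1))$. Start with $U=\{1,\dots,p\}$ and $R=\emptyset$.
\begin{enumerate}
\item \emph{Support steps.} Visit the maximal cliques $c$ in a fixed order. If $Y(s)_c\notin\Omega_c$ for some $s$ with $s_R=\sigma_R$, reject $c\cap U$.
\item Compute the multilinear polynomial $f(s_U)=\log W(Y(s_U,\sigma_R))$.
\item For $v=1,\dots,p$, if $v\in U$, write $f=f_0+s_vg$ with $f_0$ and $g$ free of $s_v$. Let
\[
g=\sum_{T\in\mathcal T_v}a_T\chi_T,\qquad A=\sum_T|a_T| .
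\]
\begin{enumerate}
\item \emph{Strong step} ($A>\tau$). Draw one $T$ with probability $|a_T|/A$, and reject $T\cup\{v\}$.
\item \emph{Weak step} ($A\le\tau$). Mark each $T\in\mathcal T_v$, including $T=\emptyset$, independently with probability
\[
1-\exp\{-|a_T|-a_T\sigma_v\chi_T(\sigma)\}.
\]
Replace $f$ by $f_0$. If nothing is marked, accept $v$. Otherwise reject the union of $\{v\}$ and all marked sets.
\end{enumerate}
\item Return $\Xk_j=X_j$ for $j\in R$, and $\Xk_j=X_j^*$ for $j\notin R$.
\end{enumerate}
\end{algo}

After the support steps, every factor is positive at $Y(s)$ whenever $s_R=\sigma_R$, so $f$ is well defined. By \eqref{eq:factor}, its monomials are indexed by cliques contained in $U$, and all later operations preserve this.

\begin{prop}[Validity of Peel]\label{prop:valid}
For every $\Phi$ factoring over $G$ and every balanced proposal, Peel returns a valid knockoff.
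\end{prop}

\begin{proof}
Let the \emph{history} $\hist$ consist of $Y$, all sets drawn or marked so far, and $\sigma_R$. It determines $U$, $R$ and $f$. A support step reveals the signs in a set determined by $\hist$. Hence \eqref{eq:posterior} implies that, during these steps, the law of $\sigma_U$ given $\hist$ is proportional to $W(Y(s_U,\sigma_R))$.

We claim that from then on, given $\hist$, the law of $\sigma_U$ is proportional to $e^f$, and the accepted signs are uniform and independent of $\sigma_U$. A strong step preserves the claim, because $T$ is independent of $\sigma$ given $\hist$. In a weak step, let $\mathcal M$ be the family of marked sets. Multiplying $e^{f(s)}$ by the likelihood of $\mathcal M$ gives
\[
e^{f_0(s)}\prod_{T\notin\mathcal M}e^{-|a_T|}\prod_{T\in\mathcal M}\left(e^{a_Ts_v\chi_T(s)}-e^{-|a_T|}\right).
\]
The last product involves only signs that this step reveals, so the new conditional law is proportional to $e^{f_0}$ with those signs substituted. If $\mathcal M$ is empty, this law does not depend on $s_v$. The claim follows.

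At termination, the signs outside $R$ are uniform given $\hist$. For $j\notin R$, swapping $X_j$ and $\Xk_j$ amounts to flipping $\sigma_j$. For $j\in R$ the swap has no effect. This proves \eqref{eq:swap}.
\end{proof}

\subsection{Time complexity and knockoff quality}

We count real arithmetic, exponentials, logarithms and uniform random draws as single operations. The graph is supplied as its list of cliques, with a pointer from each clique $S$ to each $S\setminus\{j\}$. The cost of drawing $X^*$ is not included.

The quality guarantee involves one more graph parameter. Let $\xi$ be uniform on $\{\pm1\}^p$, and let $\rho$ be the smallest number such that
\begin{equation}\label{eq:rho}
\sum_{T\in\mathcal T_v}|a_T|\le\rho\,\e\Big|\sum_{T\in\mathcal T_v}a_T\chi_T(\xi)\Big|
\end{equation}
for all $v$ and all real coefficients. By Lemma~\ref{lem:rho}, $\rho=2$ on the grid, and in general
\begin{equation}\label{eq:rhobound}
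2^{k-1}\le\rho\le\min\left\{2^d,\ e^{k-1}(d+1)^{(k-1)/2}\right\}.
\end{equation}
Set
\[
C_\lambda=k\lambda\rho\coth\tau\le\lambda^2(k^2+k+1)\rho,
\]
where the inequality follows from $\coth\tau\le1/\tau+\tau/3$. The following is our main result.

\begin{thm}[Efficiency and quality of Peel]\label{thm:main}
Let $\Phi$ factor over $G$, and let $X^*$ be a balanced proposal. Peel returns a valid knockoff $\Xk$ with the following guarantees.
\begin{enumerate}
\item[(a)] It uses at most $\kappa(G)$ evaluations of each of $\Phi$ and $\Psi$, and $O(k\,\kappa(G))$ further operations. If $\Phi$ has zeros, the support steps add at most $\sum_c2^{|c|}$ membership tests.
\item[(b)] For all weights $\alpha_j\ge0$ such that $\alpha_u\le\lambda\alpha_v$ whenever $u$ and $v$ are adjacent,
\[
\sum_{j=1}^p\alpha_j\,\p(\Xk_j\ne X_j^*)\le C_\lambda\sum_{j=1}^p\alpha_jr_j .
\]
\end{enumerate}
\end{thm}

When $d$ is bounded, the cost in (a) is $O(p)$ on every run, and $C_1=O(1)$. Taking all weights equal to one and applying Proposition~\ref{prop:bench} compares Peel with every competitor.

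\begin{coro}[Near-optimality on every instance]\label{cor:opt}
Run Peel with $\lambda=1$. For every valid knockoff $\hat X$, coupled to $X^*$ in any way,
\[
\e\,\#\{j:\Xk_j\ne X_j^*\}\le2C_1\,\e\,\#\{j:\hat X_j\ne X_j^*\}.
\]
The factor improves to $C_1$ if $\hat X_j\in\{X_j,X_j^*\}$ for all $j$. This includes Metro with the same proposals, in any order.
\end{coro}

Thus Peel turns the approximate knockoff $X^*$ into an exact one by altering, up to the stated factor, as few entries as possible. If $X^*$ is already valid, Peel returns it unchanged.

\subsection{How large must the factor be?}

By \eqref{eq:rhobound}, we have $C_1=O(d^{(k-1)/2})$ for fixed $k$, and $C_1=O(d^22^d)$ in general. In Theorem~\ref{thm:main}(b), the first order is optimal, and the second is optimal up to a polynomial in $d$. This holds even for samplers with unlimited time.

\begin{prop}[Sharpness of the factor]\label{prop:sharp}
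Consider flip proposals on $\{\pm1\}^p$. In each of the following cases there is a model with $\sum_jr_j>0$ for which every valid knockoff $\hat X$ satisfies $\e\,\#\{j:\hat X_j\ne X_j^*\}\ge L\sum_jr_j$.
\begin{enumerate}
\item[(a)] $G$ is complete $k$-partite with parts of size $n$, so that $d=(k-1)n$, and $L=n^{(k-1)/2}/(2k)$.
\item[(b)] $G$ is complete on $d+1$ vertices, and $L=(2^{d+1}-1)/(d+1)$.
\end{enumerate}
\end{prop}

\subsection{Knockoffs for the Ising model}

On the grid, $k=\rho=2$, so $C_1=4\coth(1/3)<13$. Peel therefore handles every Ising model on the grid, at any temperature and with any external fields, in $O(p)$ time and with at most $13\sum_jr_j$ expected rejections. The weights in Theorem~\ref{thm:main} localize this guarantee. With $\lambda=2$, every coordinate $j$ satisfies
\[
\p(\Xk_j\ne X_j^*)\le49\sum_i2^{-\mathrm{dist}(i,j)}\,r_i .
\]

Metro obeys no dimension-free bound of this kind, because one rejection can trigger many others.

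\begin{prop}[Metro can reject far more often]\label{prop:worse}
For each $n\ge4$ there is an Ising model on the $n\times n$ grid for which, with flip proposals and the row-by-row order, the expected number of rejections of Metro is at least $c_0\sqrt n\sum_jr_j>0$. Here $c_0>0$ is an absolute constant.
\end{prop}

The row-by-row order is the one that \citet{BCJW} obtain from an optimal junction tree. Our example has very weak couplings, so it concerns the ratio of the rejection counts and not their absolute size.

Metro is unbeatable in one respect. With flip proposals, it maximizes the probability of making no rejection at all (Lemma~\ref{lem:flip}). A fast sampler cannot match this, and in particular it cannot reproduce the law of Metro.

\begin{prop}[Hardness of imitating Metro]\label{prop:hard}
For a graph $G$ with $q$ edges, let $\varepsilon=1/(100q^2)$, and let $X$ follow the Ising model $\Phi(x)=\exp(\varepsilon\sum_{uv\in E(G)}x_ux_v)$. Suppose that a probabilistic Turing machine, given $G$ and $X$, outputs $-X$ with probability within $\varepsilon/4$ of the probability that Metro with flip proposals does so.
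\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot run in polynomial time, even on graphs of maximum degree three.
\item[(b)] Under the randomized strong exponential time hypothesis, it cannot run in time $(2-\delta)^wp^{O(1)}$ for any $\delta>0$, even when given a junction tree of width $w$.
\end{enumerate}
\end{prop}

Under the hypothesis in (b), the factor $2^w$ is thus necessary in the running time of Metro, although it is unnecessary in its number of queries.

\section{Discussion}

The query complexity of exact knockoff sampling is the number of cliques. On sparse graphs, a comparable amount of arithmetic is enough to come within a constant factor of the fewest possible rejections.

The rejection bound is informative when the average of the $r_j$ is below $1/C_1$. For poorer proposals, blocking in the manner of \citet{BCJW} and \citet{HJ} gives a complementary guarantee. Color $G$ properly with $d+1$ colors, choose a color uniformly, and run the single-site tests on that class alone. This keeps $X_j^*$ with probability at least $(1-r_j)/(d+1)$, while Metro keeps it with probability at most $1-r_j$.

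Our guarantees are relative to the proposal, and they concern rejections. We have not analyzed the power of the resulting variable selection, either theoretically or numerically. Proposition~\ref{prop:sharp} also leaves open whether the factor in Corollary~\ref{cor:opt}, which compares with the true optimum, can be made polynomial in $d$ for cliques of any size.

\appendix

\section{Hypercube lemmas}

Write $s^{\oplus u}$ for $s$ with its $u$th sign flipped. For a random sign vector $\sigma$ with mass function $\mu$, define the \emph{influence}
\[
I_u(\mu)=\e\big|\e[\sigma_u\mid\sigma_{-u}]\big|=\sum_s\big(\mu(s)-\mu(s^{\oplus u})\big)_+ .
\]
Three facts follow directly from the first expression.
\begin{enumerate}
\item[(I1)] If $u\notin B$, then $\e|\e[\sigma_u\mid\sigma_B]|\le I_u(\mu)$, by Jensen's inequality.
\item[(I2)] If $u\notin B$, then $\e\,I_u(\mu(\cdot\mid\sigma_B))=I_u(\mu)$.
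\item[(I3)] If $\mu\propto e^f$ and $h(s_{-u})$ is the coefficient of $s_u$ in $f$, then $I_u(\mu)=\e\tanh|h(\sigma_{-u})|$.
\end{enumerate}

\begin{lemma}\label{lem:cube}
For a balanced proposal, \eqref{eq:posterior} holds. If $\mu_Y$ denotes this conditional law, then $\e\,I_j(\mu_Y)=r_j$.
\end{lemma}

\begin{proof}
The law of $(X,X^*)$ is $Z^{-1}W(x)M(dx,dx^*)$, where $Z=\int\Phi\,d\nu$. Attach a tie-breaking coin to every coordinate. Swapping the $j$th pair and reversing its coin preserves the product of $M$ and the coin measure. It also fixes $Y$ and flips $\sigma_j$. Averaging over all such swaps gives, for $F\ge0$,
\[
\e F(Y,\sigma)=Z^{-1}2^{-p}\int\sum_sW(Y(s))F(Y,s)\,dM,
\]
which proves \eqref{eq:posterior}. Since $X^{(j)}=Y(\sigma^{\oplus j})$, conditioning on $Y$ in \eqref{eq:r} gives the second claim.
\end{proof}

\begin{lemma}\label{lem:couple}
A vector $\sigma\sim\mu$ can be coupled with a uniform sign vector $\xi$ so that $\p(\sigma_u\ne\xi_u)\le I_u(\mu)/2$ for all $u$. Consequently, if $g=\sum_Ta_T\chi_T$ and $\ell_u=\sum_{T\ni u}|a_T|$, then
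\[
\e|g(\xi)|\le\e|g(\sigma)|+\sum_u\ell_uI_u(\mu).
\]
\end{lemma}

\begin{proof}
Use the standard sequential coupling. Given the earlier coordinates of both vectors, couple the law of $\sigma_u$ given $\sigma_{<u}$ maximally with a fair sign. The probability of disagreement is $\frac12\e|\e[\sigma_u\mid\sigma_{<u}]|$, which is at most $I_u(\mu)/2$ by (I1). The second claim follows from $|g(\xi)-g(\sigma)|\le2\sum_u\ell_u\ind\{\sigma_u\ne\xi_u\}$.
\end{proof}

\begin{lemma}\label{lem:rho}
The bounds \eqref{eq:rhobound} hold, and $\rho=2$ on the grid.
\end{lemma}

\begin{proof}
Let $g=\sum_{T\in\mathcal T_v}a_T\chi_T$, and take norms under the uniform law. Each $|a_T|=|\e\,g\chi_T|$ is at most $\|g\|_1$, so $\rho\le\max_v|\mathcal T_v|\le2^d$. A polynomial of degree at most $k-1$ satisfies $\|g\|_2\le e^{k-1}\|g\|_1$ \citep[Theorem 9.22]{OD}. Together with $\sum_T|a_T|\le|\mathcal T_v|^{1/2}\|g\|_2$, this gives the other upper bound.

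For the lower bound, take a clique of size $k$ with smallest vertex $v$, and let $g$ be the product of $1+s_u$ over its other vertices. Then $\sum_T|a_T|=2^{k-1}$ and $\|g\|_1=1$.

On the grid, $g$ is affine in at most two signs, so $|g(\xi)|$ is distributed as $|b_1\xi_1+b_2\xi_2+b_3\xi_3|$, where the $b_i\ge0$ are its absolute coefficients. Correlating this sum with the majority of the three signs gives $\|g\|_1\ge(b_1+b_2+b_3)/2$.
\end{proof}

\begin{lemma}\label{lem:flip}
Let $X$ have mass function $\pi$ on $\{\pm1\}^p$. Every valid knockoff $\hat X$ satisfies $\p(\hat X=-X)\le2^p\min\pi$. If $\pi>0$, then Metro with flip proposals satisfies
\[
\pi_j(x):=\p(X=x,\text{ the first $j$ proposals are accepted})=\min_{z\in\{\pm1\}^j}\pi(z,x_{j+1:p}).
\]
In particular, Metro attains the bound.
\end{lemma}

\begin{proof}
By \eqref{eq:swap}, $\p(X=x,\hat X=-x)$ does not depend on $x$, and it is at most $\pi(x)$. This gives the bound. After $j-1$ acceptances, Metro accepts with probability $\min\{1,\pi_{j-1}(x^{\oplus j})/\pi_{j-1}(x)\}$. Hence $\pi_j(x)=\min\{\pi_{j-1}(x),\pi_{j-1}(x^{\oplus j})\}$, and the formula follows by induction.
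\end{proof}

\section{Proofs}

\subsection{Query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a formal basis vector for each pair $(c,y_c)$, and let $e(y)$ be the sum over $c$ of the basis vectors associated with the point $y$. On the support, $\log\Phi(y)$ is a linear function of $e(y)$.

When the procedure requests $\Phi(y)$, return zero if $y$ is outside the support. Otherwise, if $e(y)$ is a linear combination of the vectors of points already queried, obtain $\log\Phi(y)$ from the same combination of their log-values. Query the oracle only in the remaining case.

The queried vectors are linearly independent. Since row rank equals column rank, their number is at most the dimension of the space of functions $\sum_cf_c(y_c)$ on $L_1\times\dots\times L_p$. Choose a base point in each $L_j$. This space is spanned by the products $\prod_{j\in S}\ind\{y_j=t_j\}$, where $S$ is a clique and no $t_j$ is a base point. There are at most $\sum_S(K-1)^{|S|}$ such products.

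For Metro, take $L_j=\{X_j,X_j^*\}$. Step $j$ compares two values of the joint density of $(X,\Xk_{1:j-1},X^*_{1:j-1})$, with first argument in $\prod_iL_i$. Up to normalization, each value is a product of $\Phi$ at that argument, proposal densities, and acceptance or rejection probabilities of earlier steps. The probability for an earlier step $i$ is computed in the same way, with the $i$th coordinate also set to $X_i^*$. By induction, $\Phi$ is evaluated only on $\prod_iL_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the conclusion fails for some $\Phi$. For a nonempty set $D_0$ and rational thresholds $(t_j)_{j\in D_0}$, define the code
\[
b(y)=(\ind\{y_j>t_j\})_{j\in D_0}\in\{0,1\}^{D_0}.
\]
On each run, some rational thresholds strictly separate $X_j$ from $\Xk_j$ for all $j\in D$. By countable additivity, we can therefore fix $D_0$, the thresholds, a code $z_0$ and a set of codes $\mathcal Z$ with $|\mathcal Z|<\kappa(G[D_0])$, such that the event
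\[
\mathcal E=\{b(X)=z_0,\ b(\Xk)=\ind-z_0,\text{ and every query has its code in }\mathcal Z\}
\]
has positive probability. Since $\kappa(G[D_0])\ge2$, we may assume that $\mathcal Z$ is nonempty. We regard $\mathcal E$ as a fixed set of pairs (input, seed), defined by running the sampler with the oracle $\Phi$.

The monomials $\prod_{j\in S}z_j$, for cliques $S$ of $G[D_0]$, are linearly independent on $\{0,1\}^{D_0}$. There are more than $|\mathcal Z|$ of them, so some nonzero linear combination $h$ vanishes on $\mathcal Z$. This function is not constant. After changing its sign if necessary, we can find a code $z_1$ with $h(z_1)<h(z_0)$.

For $\gamma>0$, let $\Phi_\gamma(x)=\Phi(x)e^{\gamma h(b(x))}$. This function is integrable and factors over $G$ with the same sets $\Omega_c$. It agrees with $\Phi$ at all points whose code is in $\mathcal Z$, so each pair in $\mathcal E$ produces the same run under both oracles. Writing $c_\gamma=\int\Phi\,d\nu/\int\Phi_\gamma\,d\nu$, we obtain
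\begin{align*}
c_\gamma e^{\gamma h(z_0)}\p_\Phi(\mathcal E)
&\le\p_{\Phi_\gamma}\big(b(X)=z_0,\ b(\Xk)=\ind-z_0\big)\\
&=\p_{\Phi_\gamma}\big(b(X)=z_1,\ b(\Xk)=\ind-z_1\big)\\
&\le\p_{\Phi_\gamma}(b(X)=z_1)\le c_\gamma e^{\gamma h(z_1)} .
\end{align*}
The equality uses validity under $\Phi_\gamma$, swapping the coordinates at which $z_0$ and $z_1$ differ. Letting $\gamma\to\infty$ gives $\p_\Phi(\mathcal E)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we follow \citet[proof of Proposition 2]{BCJW}. Query $\Phi$ at the origin, at the unit vectors $e_j$, and at $e_i+e_j$ for each edge $ij$. These are at most $\kappa(G)$ queries, and they do not depend on $X$. If $\Phi$ is a centered Gaussian factoring over $G$, they determine its precision matrix.

If the answers fit no positive definite precision matrix supported on $G$, return $X$. Otherwise run Metro with covariance-guided proposals for the fitted Gaussian, chosen so that the joint Gaussian law is nondegenerate. By Theorem~\ref{thm:upper}, this takes at most $\kappa(G)$ more queries. When the fit is exact, the proposals are never rejected \citep[Section 3.2]{BCJW}, and almost surely they differ from $X$ in every coordinate.
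\end{proof}

\subsection{The single-site benchmark}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Let $F(x,z)$ be the sign of $W(x)-W(x')$, where $x'$ is $x$ with its $j$th entry replaced by $z$. Exchanging $x_j$ and $z$ changes the sign of $F$, so $\e F(X,\hat X_j)=0$. With $Z=\int\Phi\,d\nu$, the invariance of $M$ gives
\[
\e F(X,X_j^*)=Z^{-1}\int\big(W(x)-W(x^{(j)})\big)_+\,dM=r_j .
\]
Thus $F(X,X_j^*)-F(X,\hat X_j)$ has mean $r_j$. It vanishes when $\hat X_j=X_j^*$ and is always at most $2$. It is at most $1$ when $\hat X_j=X_j$, because $F(X,X_j)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Validity is Proposition~\ref{prop:valid}.

\paragraph{Running time.} The support step for $c$ tests at most $2^{|c|}$ points. To compute $f$, put $t_j=(1-\sigma_js_j)/2$ and write $f=\sum_Sb_S\prod_{j\in S}t_j$, where $S$ ranges over the cliques contained in $U$. For each such $S$, evaluate $\log W$ at $X$ with $X_S$ replaced by $X_S^*$. The result is $\sum_{T\subseteq S}b_T$, and we store it at $S$. This takes at most $\kappa(G)$ evaluations.

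For each $j$ in turn, subtract the entry at $S\setminus\{j\}$ from the entry at $S$, for all $S\ni j$. This is fast M\"obius inversion on a family closed under subsets \citep[cf.][]{BHKK}, and it leaves $b_S$ at $S$. A second sweep substitutes for the $t_j$: for each $j$ and each $S\ni j$, add half the entry at $S$ to the entry at $S\setminus\{j\}$, and then multiply the entry at $S$ by $-\sigma_j/2$. Each sweep costs $O(\sum_S|S|)=O(k\,\kappa(G))$.

Apart from substitutions, the step at $v$ costs $O(k|\mathcal T_v|)$. Substituting $s_u=\sigma_u$ costs $O(1)$ per clique containing $u$, and it happens at most once for each $u$. Summing these costs proves (a).

\paragraph{The potential.} At any stage, let $\mu$ be the law of $\sigma_U$ given the history $\hist$, as identified in the proof of Proposition~\ref{prop:valid}. Write $I_u=I_u(\mu)$, and define
\[
\Pi=\sum_{u\in U}\alpha_uI_u .
\]
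Consider one step. Let $B$ be the set it rejects, and let $\Pi'$ be the potential afterwards. Put
\[
\mathrm{cost}=\e\Big[\sum_{u\in B}\alpha_u\Bigm|\hist\Big],\qquad
\mathrm{drop}=\Pi-\e[\Pi'\mid\hist].
\]
We will show that every step satisfies
\begin{equation}\label{eq:charge}
\mathrm{cost}\le C_\lambda\cdot\mathrm{drop}.
\end{equation}
The initial potential has mean $\sum_j\alpha_jr_j$ by Lemma~\ref{lem:cube}, and the final potential is zero. There is one step for each maximal clique and one for each vertex, if we include steps that do nothing. Taking expectations in \eqref{eq:charge} and summing therefore gives $\e\sum_{j\in R}\alpha_j\le C_\lambda\sum_j\alpha_jr_j$, which implies (b). From now on, all expectations are conditional on $\hist$.

\paragraph{Support steps.} Suppose that the step rejects $B=c\cap U$. This set is nonempty, since $X$ lies in the support. Some sign pattern on $B$ has probability zero under $\mu$, and it has probability at least $2^{-k}$ under the uniform law. The coupling in Lemma~\ref{lem:couple} and \eqref{eq:rhobound} then give
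\[
\sum_{u\in B}I_u\ge2^{1-k}\ge1/\rho .
\]
By (I2), $\mathrm{drop}=\sum_{u\in B}\alpha_uI_u\ge\rho^{-1}\min_{u\in B}\alpha_u$. Since $B$ is a clique, $\mathrm{cost}\le k\lambda\min_{u\in B}\alpha_u$. As $\coth\tau\ge1$, this proves \eqref{eq:charge}.

\paragraph{Estimates common to strong and weak steps.} Consider the step at $v$, and put $\ell_u=\sum_{T\ni u}|a_T|$ for $u\in U\setminus\{v\}$. Then $\ell_u\le A$ and $\sum_u\ell_u\le(k-1)A$. If $\ell_u>0$, then $u$ is adjacent to $v$, so $\alpha_v/\lambda\le\alpha_u\le\lambda\alpha_v$. Lemma~\ref{lem:couple} and \eqref{eq:rho} give
\begin{equation}\label{eq:mass}
\e|g(\sigma)|+\sum_u\ell_uI_u\ge A/\rho .
\end{equation}
Moreover, $I_v=\e\tanh|g(\sigma)|$ by (I3), and $|g|\le A$. Since $\tanh$ is concave and increasing on $[0,\infty)$,
\begin{equation}\label{eq:Iv}
I_v\ge\frac{\tanh\tau}{\max(A,\tau)}\,\e|g(\sigma)| .
\end{equation}

\paragraph{Strong steps.} The drawn set $T$ is independent of $\sigma$ and contains $u$ with probability $\ell_u/A$. Using (I2), then \eqref{eq:Iv} and $1/\lambda\ge\tanh\tau$, and finally \eqref{eq:mass}, we get
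\[
\mathrm{drop}=\alpha_vI_v+\sum_u\frac{\ell_u}{A}\alpha_uI_u
\ge\frac{\alpha_v\tanh\tau}{A}\Big(\e|g(\sigma)|+\sum_u\ell_uI_u\Big)
\ge\frac{\alpha_v\tanh\tau}{\rho}.
\]
The cost is at most $k\lambda\alpha_v$, so \eqref{eq:charge} holds.

\paragraph{Weak steps.} The marks carry information about $\sigma$, so influences can now increase. For $u\in U\setminus\{v\}$, let $I_u'$ be the influence of $u$ after the step, with $I_u'=0$ if $u$ is rejected. The key inequality is
\begin{equation}\label{eq:key}
\e I_u'\le(1-\theta_u)I_u+\theta_uI_v,\qquad\theta_u=\frac{1-e^{-2\ell_u}}{2}.
\end{equation}

To prove it, let $\mathcal G$ be generated by $\hist$ and the signs in $U\setminus\{u,v\}$. Given $\mathcal G$, the pair $(\sigma_u,\sigma_v)$ has mass function
\[
Z^{-1}\exp(hs_u+h's_v+bs_us_v),
\]
where $h$, $h'$, $b$ and the normalizer $Z$ are $\mathcal G$-measurable. Here $h$ is the coefficient of $s_u$ in $f_0$, and $b$ is the coefficient of $s_u$ in $g$, so $|b|\le\ell_u$.

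The vertex $u$ stays undecided exactly when no set containing it is marked. Given $\sigma$, this has probability $\exp(-\ell_u-b\sigma_u\sigma_v)$. On that event, (I3) shows that $I_u'$ is the conditional expectation of $\tanh|h|$ given the new history, because the new law is proportional to $e^{f_0}$ with the revealed signs substituted. Hence
\[
\e I_u'=e^{-\ell_u}\,\e\big[e^{-b\sigma_u\sigma_v}\tanh|h|\big].
\]
Summing over the four values of $(\sigma_u,\sigma_v)$ gives
\[
\e\big[e^{-b\sigma_u\sigma_v}\tanh|h|\bigm|\mathcal G\big]
=\frac{4|\sinh h|\cosh h'}{Z}
=\Big|\e\big[\sigma_ue^{-b\sigma_u\sigma_v}\bigm|\mathcal G\big]\Big| .
\]
Now $\sigma_ue^{-b\sigma_u\sigma_v}=\sigma_u\cosh b-\sigma_v\sinh b$. The right-hand side is therefore at most
\[
\cosh\ell_u\,\big|\e[\sigma_u\mid\mathcal G]\big|+\sinh\ell_u\,\big|\e[\sigma_v\mid\mathcal G]\big| .
\]
By (I1), it follows that $\e I_u'\le e^{-\ell_u}(I_u\cosh\ell_u+I_v\sinh\ell_u)$, which is \eqref{eq:key}.

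Since $\ell_u\le A\le\tau$, we have $(1-\tau)\ell_u\le\ell_u-\ell_u^2\le\theta_u\le\ell_u$. The vertex $v$ always leaves $U$, so \eqref{eq:key} yields
\begin{align*}
\mathrm{drop}&\ge\alpha_vI_v+\sum_u\alpha_u\theta_u(I_u-I_v)\\
&\ge\alpha_v\Big[\big(1-\lambda(k-1)\tau\big)I_v+\frac{1-\tau}{\lambda}\sum_u\ell_uI_u\Big].
\end{align*}
The choice of $\tau$ gives $1-\lambda(k-1)\tau=2\lambda\tau\ge2\tau$ and $(1-\tau)/\lambda\ge k\tau\ge2\tau$. By \eqref{eq:Iv}, $\tau\ge\tanh\tau$ and \eqref{eq:mass},
\[
\mathrm{drop}\ge2\alpha_v\tanh\tau\,\Big(\e|g(\sigma)|+\sum_u\ell_uI_u\Big)\ge\frac{2A\alpha_v\tanh\tau}{\rho}.
\]
Each $T$ is marked with probability at most $2|a_T|$, and $T\cup\{v\}$ has total weight at most $k\lambda\alpha_v$. Thus $\mathrm{cost}\le2Ak\lambda\alpha_v$. This proves \eqref{eq:charge} and completes the proof. \qed

\subsection{Sharpness and comparisons with Metro}

With flip proposals and $X\sim\pi$, we have $\sigma=X$ and $r_j=I_j(\pi)$.

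\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By Lemma~\ref{lem:flip}, every valid knockoff differs from $X^*$ in at least $1-2^p\min\pi$ coordinates on average.

For (a), let $V_1,\dots,V_k$ be the parts, and take $\pi\propto e^{\varepsilon H}$ with $H(x)=\prod_{i=1}^k\sum_{u\in V_i}x_u$. Under the uniform law $H$ has mean zero, and its minimum is $-n^k$. Jensen's inequality gives $2^p\min\pi\le e^{-\varepsilon n^k}$. The coefficient of $x_j$ in $H$ has second moment $n^{k-1}$ under the uniform law. Hence (I3) gives $0<r_j\le\varepsilon(n^{(k-1)/2}+o(1))$ as $\varepsilon\downarrow0$. There are $kn$ coordinates, so
\[
\liminf_{\varepsilon\downarrow0}\frac{1-2^p\min\pi}{\sum_jr_j}\ge\frac{n^{(k-1)/2}}{k}.
\]
It remains to choose $\varepsilon$ small enough.

For (b), let $\pi$ be uniform on the cube with one point removed. Then $\min\pi=0$, and $r_j=1/(2^{d+1}-1)$ for each $j$.
\end{proof}

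\begin{proof}[Proof of Proposition~\ref{prop:worse}]
Write $z_1,\dots,z_n$ for the first row of $x$ and $y_1,\dots,y_n$ for the second. Take $\pi\propto e^{\varepsilon H}$, where
\[
H(x)=J\sum_{i<n}z_iz_{i+1}+\sum_{i\le n}z_iy_i,\qquad J=3\sqrt n .
\]
We fix $n$ and let $\varepsilon\downarrow0$. By (I3), $0<\sum_jr_j\le\varepsilon(2J+2)n$.

Let $[h]$ denote the truncation of $h$ to $[-J,J]$. For $z'=\pm1$,
\[
\min_{z=\pm1}z(h+Jz')=-\max(|h|,J)-z'[h].
\]
Define $h_1=y_1$ and $h_j=y_j-[h_{j-1}]$. By induction, for $j<n$, the minimum of $H$ over $z_1,\dots,z_{j-1}$ equals $z_j(h_j+Jz_{j+1})$ plus terms free of $z_j$. Let $\mathcal E_j$ be the event that the first rejection occurs at $z_j$. Lemma~\ref{lem:flip} gives
\[
\omega_j(x):=\p(X=x,\mathcal E_j)=\pi_{j-1}(x)-\pi_j(x)
=2^{1-p}\varepsilon\,\big(z_j(h_j+Jz_{j+1})\big)_++o(\varepsilon).
\]

Let $u$ be the site of $y_i$, where $i\le j$. Since \eqref{eq:swap} holds jointly with the acceptance indicators, $\p(X=x,\mathcal E_j,u\text{ accepted})$ is at most $\min\{\omega_j(x),\omega_j(x^{\oplus u})\}$. Therefore
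\[
\p(\mathcal E_j,\ u\text{ rejected})\ge\frac12\sum_x\big|\omega_j(x)-\omega_j(x^{\oplus u})\big|
=\frac\varepsilon2\,\e\big|h_j(y)-h_j(y^{\oplus i})\big|+o(\varepsilon),
\]
where $y$ is uniform. The equality follows by summing over $z_j$ and using $|a_+-b_+|+|a_--b_-|=|a-b|$.

By Kolmogorov's maximal inequality, with probability at least $3/4$ all partial sums of $\sum_t(-1)^ty_t$ have absolute value at most $2\sqrt n$. Since $2\sqrt n+2\le J$, no truncation then occurs for either $y$ or $y^{\oplus i}$, and so $|h_j(y)-h_j(y^{\oplus i})|=2$. The events $\mathcal E_j$ are disjoint. Summing over $1\le i\le j<n$ shows that Metro makes at least $\frac38\varepsilon n(n-1)+o(\varepsilon)$ rejections on average. Comparing with the bound on $\sum_jr_j$ proves the claim for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $H(x)=\sum_{uv\in E(G)}x_ux_v$. Its minimum is the integer $m=q-2\,\mathrm{MaxCut}(G)\le0$. By Lemma~\ref{lem:flip}, Metro outputs $-X$ with probability
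\[
P=\frac{e^{\varepsilon m}}{\e\,e^{\varepsilon H(\xi)}} .
\]
We have $|H|\le q$ and $\e H(\xi)=0$. Applying $1+t\le e^t\le1+t+t^2$, valid for $|t|\le1$, to the numerator and the denominator gives
\[
|P-(1+\varepsilon m)|\le\varepsilon^2q^2=\varepsilon/100 .
\]

We can draw $X$ in polynomial time, with exponentially small error, by rejection sampling from the uniform law, since each trial succeeds with probability at least $e^{-2\varepsilon q}>1/2$. From $O(\varepsilon^{-2})$ independent runs of the machine, we estimate its probability of outputting $-X$ to within $\varepsilon/8$, with confidence at least $2/3$. This estimates $1+\varepsilon m$ with error less than $\varepsilon/2$, and so determines the maximum cut.

Maximum cut is NP-hard on graphs of maximum degree three \citep{Yan}, which proves (a). For (b), \citet{LMS} reduce satisfiability to maximum cut in such a way that a $(2-\delta)^wp^{O(1)}$ algorithm, given a path decomposition of width $w$, solves CNF satisfiability on $n$ variables in time $(2-\delta')^n$ times a polynomial, for some $\delta'>0$. A path decomposition is a junction tree, so such an algorithm would contradict the hypothesis.
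\end{proof}

\end{document}
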